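\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\err}{O(\poly\,\sigma)}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{Whittle's Index Policy Is Not Asymptotically Age-Optimal for an Open Dense Set of Networks with Scarce Unreliable Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A central entity schedules $M=\alpha N$ of $N$ users over unreliable channels in order to minimize the unweighted average age of information. Under a recurrence assumption, Whittle's index policy is known to be optimal as $N$ grows. We show that, when channels are scarce, this conclusion fails for a topologically generic network. There is $\alpha_0>0$ such that, for every $\alpha<\alpha_0$, the following holds for an open and dense subset of the distributions of success probabilities whose mean error probability exceeds $4\alpha$: the long-run age per user under Whittle's policy stays bounded away from the optimum. This is true from every initial state, for the usual age and for every sufficiently large truncation of it. Such distributions also exist for every $\alpha\in(0,1)$. Consequently, no fixed ranking of users by success probability and age is asymptotically optimal for all networks. The gaps that we obtain are very small and depend on the distribution.
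\end{abstract}

\section{Introduction}
The Age of Information (\textbf{AoI}) is the time elapsed since the generation of the last update that a monitor has received \cite{kaul}. In a basic scheduling problem of this field, $N$ users have different success probabilities and at most $M$ of them may transmit in a slot. Kadota \emph{et al.} \cite{kadota} proposed Whittle's index policy \cite{whittle} for this problem, and it has become a standard benchmark.

Maatouk, Kriouile, Assaad and Ephremides \cite{maatouk} studied this policy when $N$ grows and $\alpha=M/N$ is fixed. They showed that the optimal fixed point of the fluid model is locally stable, and they deduced asymptotic optimality under a recurrence assumption that they checked numerically. Kriouile \emph{et al.} \cite{kriouile} dispensed with the assumption for two classes of users, under a condition on $\alpha$. These works leave open whether the assumption is harmless, at least outside exceptional parameters.

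For general restless bandits, Whittle's policy can fail. The first example is due to Weber and Weiss \cite{weber}. Gast \emph{et al.} \cite{gast} found discrete-time examples with attracting cycles, and other policies avoid the difficulty \cite{hong,goldsztajn}. In the examples of \cite{gast}, the transition matrices are chosen freely and the fixed point is unstable. In the age problem a user has a single parameter and the fixed point is stable. Finding a cycle of the fluid model is then not enough: the finite network moves between attractors on exponential time scales, and its average age depends on which of them prevails. Our contributions are the following:
\begin{itemize}
\item We construct a group of users among whom Whittle's policy sustains an oscillation. The group can be placed at any sufficiently large value of the index, and its share of the population can be arbitrarily small.
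\item We show that this oscillation is exponentially more likely to start than to stop. The network therefore spends an exponentially small fraction of its time near the optimal state. The comparison of entry and exit costs follows the idea of Freidlin and Wentzell \cite{fw}.
\item We deduce that, for all small $\alpha$, asymptotic optimality fails on an open dense subset of the channel distributions with mean error probability above $4\alpha$, and that it fails on a nonempty open set for every $\alpha$ (Theorem \ref{thm:main}). Hence the recurrence assumption is false in general, and no other fixed ranking of users repairs the policy (Corollaries \ref{cor:rec} and \ref{cor:rank}).
\end{itemize}
These results concern exact asymptotic optimality. Our populations have very many classes, the gaps are tiny, and we do not compute $\alpha_0$. Genericity is meant in the topological sense, with no bound on the number of classes. There is thus no conflict with the good numerical performance of the policy.

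Section II gives the model, and Section III treats the relaxed problem and the fluid model. The oscillation is built in Section IV and the main results are proved in Section V. Section VI concludes.

\section{System Model}
\subsection{Network description}
In each slot, at most $M$ of the $N$ users are scheduled. A transmission of user $i$ succeeds with probability $p_i\in(0,1]$, independently of everything else. We write $q=1-p$ throughout. The \emph{channel distribution} of the network is $\mu_N=\frac1N\sum_i\delta_{p_i}$. We equip the probability laws on $(0,1]$ with the Wasserstein distance, which induces weak convergence.

\subsection{Adopted age metric}
Let $L\in\mathbb N\cup\{\infty\}$. The age of user $i$ satisfies $S_i(t+1)=1$ if it transmits successfully in slot $t$, and $S_i(t+1)=\min(S_i(t)+1,L)$ otherwise. A finite $L$ gives the metric of \cite{maatouk}, and $L=\infty$ gives the usual age.

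\subsection{Problem formulation}
Let $C^{OP}$ be the infimum over causal policies of the upper limit of $\frac1T\mathbb E\sum_{t<T}\sum_iS_i(t)$. For a given policy $\pi$, we let $C^\pi$ be the \emph{lower} limit of the same quantity, which only strengthens our results. The Whittle index at age $a$ is
\begin{equation}
W_p(a)=\frac{p\,a(a-1)}2+a
\end{equation}
when $L=\infty$ \cite{kadota,kriouile}, and $W_p(a)-aq^{L-a}$ otherwise \cite[Prop.~3]{maatouk}. Both expressions are nondecreasing in $a$. Whittle's policy schedules $M$ users of highest index, and its cost is denoted by $C^{WI}$.

\begin{definition}
A law $\mu$ is \emph{$\alpha$-defective} if there is $\Delta>0$ such that
\[
C^{WI}\ge C^{OP}+\Delta N
\]
for every network with $N,L>1/\Delta$, $|M/N-\alpha|<\Delta$ and $\mathrm{dist}(\mu_N,\mu)<\Delta$, whatever the initial ages and the tie-breaking rule.
\end{definition}
The set of $\alpha$-defective laws is open by definition.

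\section{Relaxed Problem and Fluid Model}
\subsection{Relaxed problem}
A \emph{population} is a finite list of classes, with success probabilities $p_k\in(0,1)$ and masses $\gamma_k>0$ of sum $1$. Given a price $\lambda$, put
\[
l_k(\lambda)=\min\{a:W_{p_k}(a)>\lambda\},\qquad
U(\lambda)=\sum_k\frac{\gamma_k}{1+p_k(l_k(\lambda)-1)}.
\]
Thus $U(\lambda)$ is the stationary scheduled mass, or \emph{load}, when class $k$ is scheduled from age $l_k(\lambda)$ on. It is a step function that decreases from $1$ to $0$.

The population is \emph{balanced} at $\lambda^*$ if $U(\lambda^*)=\alpha$ and no index equals $\lambda^*$. We then call \emph{nominal} the thresholds $l_k=l_k(\lambda^*)$, the actions that they prescribe, and the loads $u_k^*=\gamma_k/(1+p_k(l_k-1))$. The \emph{state} of a network lists the proportions of users by class and age, all ages from some fixed level $\ge l_k$ on being merged. We use the $\ell^1$ norm and write $z^*$ for the nominal stationary state.

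A sequence of networks \emph{approaches} the population if $N,L\to\infty$, $M/N\to\alpha$, and, apart from $o(N)$ outliers, the users can be divided into classes of sizes $(\gamma_k+o(1))N$ in which $p_i\to p_k$ uniformly.

\begin{proposition}\label{prop:rp}
Let a sequence of networks approach a balanced population, and let policies $\pi$ satisfy $\limsup_N(C^\pi-C^{OP})/N\le0$. Take expected time averages along horizons that realize $C^\pi$. Then the average proportion of users whose action is not nominal, and the average distance from the state to $z^*$, tend to $0$.
\end{proposition}
\begin{IEEEproof}See Appendix \ref{app:rp}.\end{IEEEproof}

\subsection{Fluid model}
In the fluid model, exactly a fraction $p_k$ of the load $u_k(t)$ succeeds. Suppose that class $k$ acts nominally, except that a mass $v_k(t)$ is scheduled at age $l_k-1$ and a mass $y_k(t)$ is left idle at age $l_k$. The mass of age $a<l_k$ is then $p_ku_k(t-a)$. Counting the whole class shows that $d_k=u_k-u_k^*$ satisfies
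\begin{equation}\label{eq:cons}
\cH_kd_k=v_k-y_k,\qquad\text{where}\quad \cH_kd(t)=d(t)+p_k\sum_{a=1}^{l_k-1}d(t-a).
\end{equation}

\section{A Self-Sustained Oscillation}
The mechanism is as follows. One class absorbs the variations in the load of the others. In a periodic set $E$ of slots it has channels to spare, and some other users transmit one slot early. This synchronizes them, and the resulting load peaks produce the spare channels in $E$. In this section masses are not normalized.

\subsection{Types and signatures}
Fix a large price $\lambda$ and put $n=\lceil\sqrt{2\lambda}\rceil$. For an integer $a$ with $n\le a<\lambda$, the probability
\[
p(a)=\frac{2(\lambda-a)}{a(a-1)}\in(0,1)
\]
gives $W_{p(a)}(a)=\lambda$. We call such a class a \emph{type}. Its \emph{critical age} is $a$ and its nominal threshold is $l=a+1$.

Let $E$ be a set of residues modulo a period $P$. Under the \emph{periodic rule}, a user is scheduled from age $l$ on, and also at age $l-1$ in the slots of $E$. Call $s=l\bmod P$ the \emph{step} of the type. The residues of the successive transmission slots of a user form a Markov chain, which moves from $t$ to $t+1$ with probability $q$ and to
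\[
f_s(t)=t+s-\ind\{t+s-1\in E\}
\]
with probability $p$. In the periodic regime, the load $u$ is a multiple of the stationary law of this chain, and the mass scheduled early is $v(t)=p\,u(t+1-s)\ind_E(t)$. With $\av{\cdot}$ denoting the mean over a period, the \emph{signature} of the triple $(p,s,u)$ is
\begin{equation}\label{eq:sig}
\Phi(t)=2\av u-u(t+1)-u(t+2)+p^{-1/2}\av v .
\end{equation}

\begin{lemma}\label{lem:design}
Let $J$ be a positive multiple of $35$, $m=2J+1$ and $g=2J+4$. There exist a multiple $P$ of $g$, a set $E$ of $m$ residues, and finitely many triples $(p,s,u)$ with $p\in(0,1)$, divided into groups with total signatures $\Phi_0,\dots,\Phi_m$, such that:
\begin{enumerate}
\item $E\cap(E+1)=\emptyset$, and the image of $E$ modulo $g$ is
$\Lambda=\{0,\dots,J-1\}\cup\{J+2,\dots,2J\}\cup\{2J+2\}$;
\item $\Phi_0+\dots+\Phi_m$ vanishes on $E$ and is positive elsewhere;
\item the matrix $(\Phi_a(e))_{e\in E,\,1\le a\le m}$ is invertible.
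\end{enumerate}
\end{lemma}
\begin{IEEEproof}See Appendix \ref{app:design}.\end{IEEEproof}

\subsection{The added classes}
Any pair $(p,s)$ is realized, up to an error $o(1)$ in $p$ as $\lambda\to\infty$, by a type with critical age $a=\sqrt{2\lambda/p}+O(P)$. We use the following classes, where $\kappa,q_0>0$ are small constants.
\begin{itemize}
\item One type for each triple of Lemma \ref{lem:design}.
\item A \emph{slow type} with step $g$, critical age in $[n,n+P)$ and mass $\kappa l$. Its failure probability is of order $1/n$.
\item A type $Z$ with step $-1$ and $p_Z=1-q_0+o(1)$.
\item A class $A$ with $p_A=p_Z+\theta$ for a tiny $\theta>0$. It has the same critical age as $Z$, where its index is slightly above $\lambda$. Its nominal threshold is $l_A=l_Z-1\equiv-2\pmod P$.
\end{itemize}
The types in the first two items form the \emph{block}.

\emph{Conventions.} Put $\sigma=n^{1-J}$ and let $\theta\le\sigma$. Constants $c,C>0$ and implied constants depend only on the objects chosen before $\lambda$. The symbol $\poly$ stands for a factor at most $Cn^b$, where the exponent $b$ is absolute and, in particular, \emph{does not depend on $J$}. Finitely many such exponents occur. We fix $J$ so large that every term $\poly\,\sigma$ below tends to $0$ as $\lambda\to\infty$.

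\begin{lemma}\label{lem:stab}
Let $k(t)\in\{A,Z\}$ be $P$-periodic. If $d(t)=0$ for $t<0$ and $|\cH_{k(t)}d(t)|\le\rho$ for $0\le t\le T$, then $|d(t)|\le\poly\,\rho$ for $t\le T$. In particular, $\cH_A^{-1}$ and $\cH_Z^{-1}$ are causal convolutions whose kernels have $\ell^1$ norm at most $\poly$.
\end{lemma}
\begin{IEEEproof}See Appendix \ref{app:markov}.\end{IEEEproof}

\subsection{Growth of the oscillation}
Cut the block into \emph{layers} $r=0,1,2,\dots$, where layer $r$ holds a fraction $\sigma(1-\sigma)^r$ of each type. Let layer $r$ be in its nominal stationary state until slot $-rP$, and let it follow the periodic rule from then on. Denote by $D(t)$ the load of the block minus its nominal load.

For a type of the block, merge the ages from $l$ on. Let $\Pi$ be the transition matrix of a user over the slots $0,\dots,P-1$ under the periodic rule. Let $\bar x$ be its stationary law and $x^*$ the nominal stationary law. In slot $jP\ge0$, the age distribution of the type is
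\begin{equation}\label{eq:chi}
\chi_j=\sum_{r\ge0}\sigma(1-\sigma)^rx^*\Pi^{r+j},\qquad\text{so that}\quad\|\chi_j\Pi-\chi_j\|\le2\sigma .
\end{equation}

\begin{lemma}\label{lem:slow}
Uniformly in $j\ge0$, the types of Lemma \ref{lem:design} satisfy $\chi_j=\bar x+\err$. The slow type satisfies
\[
\chi_j=\bar x+(1-\epsilon)^j\psi\,(\pi_2-\pi_1)+\err,
\]
where $\epsilon$ is of order $n^{-J-1}$ and $c\le\psi\le C$. Here $\pi_1,\pi_2$ are probability vectors with $\|\pi_i\Pi-\pi_i\|\le C\sigma$, the law $\bar x$ is a mixture of them, and, uniformly in the age $a$,
\[
l\,\pi_1(a)=g\ind\{a\equiv0\bmod g\}+o(1),\qquad l\,\pi_2(a)=g\ind\{a\equiv-J-2\bmod g\}+o(1).
\]
\end{lemma}
\begin{IEEEproof}See Appendix \ref{app:markov}.\end{IEEEproof}

The total load is constant when $d_A=-D-d_Z$. We want $Z$ to receive the spare channels in the slots of $E$, and $A$ to give up channels in the other slots. By (\ref{eq:cons}), with $y=y_A$ and $v=v_Z$, this means
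\begin{equation}\label{eq:sys}
y=\cH_A(D+d_Z),\qquad v=\cH_Zd_Z,\qquad y=0\ \text{on }E,\qquad v=0\ \text{off }E .
\end{equation}

\begin{proposition}\label{prop:grow}
For suitable $\kappa,q_0$ and all large $\lambda$, masses $O(n)$ can be given to the types of Lemma \ref{lem:design} so that the following holds.
\begin{enumerate}
\item When the block is in its periodic regime, (\ref{eq:sys}) has a $P$-periodic solution with $\bar v\ge c$ on $E$ and $\bar y\ge c$ off $E$. We call it the \emph{cycle}.
\item For the layered block, (\ref{eq:sys}) has a solution with $d_Z(t)=0$ for $t<P$. It is bounded by $\poly$, it satisfies $y\ge0$, and the negative part $v^-$ of $v$ satisfies $\sum_tv^-(t)\le\poly\,\sigma$.
\item In slot $T=P\lceil n/\epsilon\rceil$, the state of this solution is within $\poly\,\sigma$ of the state of the cycle.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}See Appendix \ref{app:grow}.\end{IEEEproof}
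Thus the oscillation grows out of the nominal state and settles on the cycle. The only infeasible part of this trajectory is $v^-$, which is much smaller than the margins of the cycle.

\section{Global Suboptimality}
\subsection{The perturbed population}
Consider a \emph{host} population and a large price $\lambda$ such that
\begin{equation}\label{eq:host}
U(\lambda)<\alpha<U(\lambda^-),\qquad \sum_{k:\ \min(p_k,q_k)\ge1/\lambda}\gamma_k\ \ge\ \frac1\lambda .
\end{equation}
We modify it in three steps.
\begin{enumerate}
\item Split each class that has an index equal to $\lambda$ into two parts, with slightly larger and slightly smaller success probability. As the splitting fraction varies, the load at price $\lambda$ covers an interval with $\alpha$ in its interior.
\item Take $\theta$ so small that $W_{p_A}(l_A)<\lambda+\frac12$ and no host index lies in $[\lambda,W_{p_A}(l_A)]$. Give $A$ and $Z$ masses at most $\poly$, but so large that, throughout Proposition \ref{prop:grow}, their masses at critical age exceed $|y|+|v|+1$. This is possible because (\ref{eq:sys}) does not involve these masses.
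\item Add $A$, $Z$ and the layers $0,\dots,R$, with all masses multiplied by a small $w>0$. Each type in each layer is a separate class. Rescale the host to make the total mass $1$. Choose the splitting fraction so that the population is balanced at some $\lambda^*\in(\lambda,W_{p_A}(l_A))$.
\end{enumerate}
The result can be made arbitrarily close to the host. A sequence of networks approaching it is \emph{ordered} if the indices at critical age decrease strictly in the order
\begin{equation}\label{eq:order}
A,\quad\text{layer }R,\quad\text{layer }R-1,\quad\dots,\quad\text{layer }0,\quad Z.
\end{equation}
For large $N$, every other user, outliers apart, ranks above this list if its nominal action is to transmit, and below it otherwise. In the state we merge the ages from $l_k$ on, and from $l_A+1$ on for $A$. When we compare the state with the cycle, the layers of each type are pooled, the cycle is scaled by $w$, and the host is compared with its nominal state.

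\subsection{Leaving and entering the cycle}
The next statements concern an ordered sequence, with $\lambda$, then $R$, then $1/w$, and finally $N$ large enough. The bound required on $\lambda$ does not depend on the host. Probabilities are conditional on an arbitrary past.

\begin{lemma}[Leaving]\label{lem:exit}
There is $\rho\ge1/\poly$, independent of the host, $R$ and $w$, with the following property. If the state is within $w\rho$ of the state of the cycle in slot $0$, then with probability at least $1/2$, in each of the next $e^{w^2\rho^2N}$ slots, at least $cwN$ users take an action that is not nominal.
\end{lemma}

\begin{lemma}[Entering]\label{lem:entry}
There are a neighborhood $\Omega$ of $z^*$ and a time $T_1$, independent of $N$, with the following property. From any state in $\Omega$, the hypothesis of Lemma \ref{lem:exit} holds $T_1$ slots later with probability at least $e^{-w^2\rho^2N/2}$.
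\end{lemma}
\begin{IEEEproof}Both lemmas are proved in Appendix \ref{app:ld}.\end{IEEEproof}

\begin{proposition}\label{prop:occ}
For $\Omega$ small enough, the long-run expected fraction of slots that Whittle's policy spends in $\Omega$ is at most $2T_1e^{-w^2\rho^2N/2}$.
\end{proposition}
\begin{IEEEproof}
The allocation depends continuously on the state and is nominal at $z^*$. We may therefore shrink $\Omega$ so that it excludes the slots described in Lemma \ref{lem:exit}. Start a trial of $T_1$ slots whenever the state is in $\Omega$ and no trial is running. With conditional probability at least $\frac12e^{-w^2\rho^2N/2}$, a trial is followed by $e^{w^2\rho^2N}$ slots outside $\Omega$. These stretches are disjoint. Hence the expected number of trials per slot is asymptotically at most $2e^{-w^2\rho^2N/2}$. Every visit to $\Omega$ belongs to a trial.
\end{IEEEproof}

\subsection{Main results}
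\begin{theorem}\label{thm:local}
There is an absolute constant $\lambda_0$ such that every population satisfying (\ref{eq:host}) with $\lambda\ge\lambda_0$ is a limit of $\alpha$-defective populations.
\end{theorem}
\begin{IEEEproof}
By Propositions \ref{prop:rp} and \ref{prop:occ}, $\liminf(C^{WI}-C^{OP})/N>0$ along every ordered sequence that approaches the perturbed population. Hence there is $\Delta_1>0$ such that $C^{WI}\ge C^{OP}+\Delta_1N$ whenever (\ref{eq:order}) holds, $N,L>1/\Delta_1$, and the share of outliers and the errors in $M/N$, the class proportions and the success probabilities are all below $\Delta_1$. Indeed, otherwise the counterexamples would form such a sequence.

The index at a critical age increases strictly with $p$. Move the success probabilities by less than $\Delta_1/2$ so that they are distinct and (\ref{eq:order}) holds strictly, and call the resulting law $\mu'$. Suppose that $\mu_N$ is close enough to $\mu'$, $M/N$ is close enough to $\alpha$, and $N,L$ are large. Assign to each class the users whose probability is very close to its own, and declare the others outliers. All the conditions above then hold, so $\mu'$ is $\alpha$-defective.
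\end{IEEEproof}

\begin{theorem}[Generic Suboptimality]\label{thm:main}
There is $\alpha_0>0$ such that, for every $\alpha\in(0,\alpha_0)$, the $\alpha$-defective laws are open and dense in
\[
\Big\{\mu:\ \int(1-p)\,d\mu(p)>4\alpha\Big\}.
\]
Moreover, for every $\alpha\in(0,1)$ they form a nonempty open set.
\end{theorem}
\begin{IEEEproof}
Approximate a law of the displayed set by a population in that set for which $\alpha\ne\sum_k\gamma_k/(1+p_k(l_k-1))$ for all vectors $(l_k)$ of positive integers. This excludes only countably many null sets of parameters. Then $U(\lambda)<\alpha<U(\lambda^-)$ for some $\lambda$.

Since $W_p(a)\ge\max(a,p^2a^2/2)$, we have $l_k(\lambda)-1\le\lambda$ and $p_k(l_k(\lambda)-1)\le\sqrt{2\lambda}$. The second bound gives $\alpha>1/(1+\sqrt{2\lambda})$. So for small $\alpha_0$ we have $\lambda\ge\lambda_0$ and $\alpha\ge1/\lambda$. By the first bound, a class with $p_k<1/\lambda$ has load above $\gamma_k/2$, so these classes have total mass below $2\alpha$. The classes with $q_k>\alpha$ have total mass above $3\alpha$. Thus (\ref{eq:host}) holds and Theorem \ref{thm:local} applies.

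For an arbitrary $\alpha$, let $\lambda$ be a large value of $W_{1/2}$. Take one class with $p=1/2$, whose load per user is then below $\alpha$ on both sides of $\lambda$. Take a second class with $p$ so small that its load per user exceeds $(1+\alpha)/2$. Choose the masses so that $\alpha$ is the midpoint of the jump of $U$ at $\lambda$. The first class has mass at least $(1-\alpha)/2$, so (\ref{eq:host}) holds again.
\end{IEEEproof}

Assumption 1 of \cite{maatouk} asks that every neighborhood of the optimal state of the relaxed problem be reached in an expected time that is bounded uniformly in the initial state and in large $N$. By \cite[Lemma~3]{maatouk}, it implies that $C^{WI}/N$ converges to the relaxed optimum, which is at most $C^{OP}/N$. We obtain the following.

\begin{corollary}\label{cor:rec}
Let $\alpha$ be rational. The recurrence assumption fails, for all large finite $L$, for every $\alpha$-defective population with rational masses. Such populations always exist, and for $\alpha<\alpha_0$ they are dense in the set displayed in Theorem \ref{thm:main}.
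\end{corollary}

A \emph{fixed ranking} is a total order on the pairs $(p,a)\in(0,1)\times\mathbb N$ that does not depend on the network. Its policy schedules the $M$ users of highest rank. No continuity or monotonicity is required.

\begin{corollary}\label{cor:rank}
Let $L=\infty$. For every fixed ranking, there are a population and a value $\alpha\in(0,1)$ for which its policy is not asymptotically optimal.
\end{corollary}
\begin{IEEEproof}
If a strictly larger Whittle index always has the higher rank, the policy is Whittle's with some tie-breaking rule, and Theorem \ref{thm:main} applies. Otherwise some $(p,a)$ outranks some $(p',a')$ although $W_p(a)<W_{p'}(a')$. Take two classes of equal mass with probabilities $p$ and $p'$. Choose $\lambda^*$ between these two indices and different from all indices, and put $\alpha=U(\lambda^*)$. Near $z^*$ both pairs are occupied by a positive proportion of the users. In every slot, either all users in $(p,a)$ are scheduled or no user in $(p',a')$ is. Neither is nominal, so the conclusion of Proposition \ref{prop:rp} fails.
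\end{IEEEproof}

\section{Conclusion}
Local stability of the optimal state does not determine the long-run age under Whittle's policy. When channels are scarce and the mean error probability exceeds $4\alpha$, an arbitrarily small change in the channel distribution makes the policy asymptotically suboptimal, and further sufficiently small changes do not undo this. How large the relative gap can be remains open.

\appendices
\section{Proof of Proposition \ref{prop:rp}}\label{app:rp}
For class $k$ and $u\in[0,\gamma_k]$, define $\tau_1=\gamma_k$, $\tau_{a+1}=\tau_a-p_k\min(u,\tau_a)$ and $F_k(u)=\sum_a\tau_a$. If $u$ lies between the loads of the thresholds $i+1$ and $i$, then
\[
F_k(u)=\sum_{a=1}^i\big(\gamma_k-p_k(a-1)u\big)+\frac{\gamma_k-p_kiu}{p_k},
\]
which has slope $-W_{p_k}(i)$. Hence $u_k^*$ is the unique minimizer of $F_k(u)+\lambda^*u$. Put $C^*=\sum_kF_k(u_k^*)$. Let $C_0$ be the total average age of the outliers when they are always scheduled. No policy gives them a smaller cost.

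\emph{Upper bound.} Give each outlier its own channel. Divide the other channels into quotas $M_k=(u_k^*+o(1))N$, and schedule the $M_k$ oldest users of class $k$. Let $T_a(t)$ count the users of this class with age at least $a$. For $a<L$, $T_{a+1}(t+1)$ equals $T_a(t)$ minus the number of successes in $\min(M_k,T_a(t))$ transmissions. So for fixed $a$, $T_a(t)/N$ converges in mean to the value of $\tau_a$ for $u=u_k^*$, uniformly in $t\ge a$. Also $\mathbb ET_{a+1}(t+1)\le(1-c')\mathbb ET_a(t)$, with $c'>0$ independent of $N$. This bounds the tail of the sum over $a$ and the effect of the initial ages. Therefore $\limsup(C^{OP}-C_0)/N\le C^*$.

\emph{Lower bound.} For the given policies, pass to subsequences along which the following time averages converge: the load $u_k$, the mass $\tau^k_a$ of age at least $a$, and its scheduled part $s^k_a$. Then $\sum_ku_k\le\alpha$, $\tau^k_{a+1}=\tau^k_a-p_ks^k_a$ and $s^k_a\le\min(u_k,\tau^k_a)$. The map $\tau\mapsto\tau-p_k\min(u_k,\tau)$ is increasing. The hypothesis and Fatou's lemma thus give
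\[
C^*\ge\sum_{k,a}\tau^k_a\ge\sum_kF_k(u_k)\ge\sum_k\big[F_k(u_k)+\lambda^*(u_k-u_k^*)\big]\ge C^*.
\]
Equality forces $u_k=u_k^*$ and $s^k_{l_k}=\tau^k_{l_k}=u_k^*$, which is the first claim.

In each slot, the state is multiplied by the nominal transition matrix, up to an error. The expected norm of this error is at most twice the expected proportion of actions that are not nominal, plus $o(1)$. The matrix is nonexpansive, and it is ergodic in each class because $p_k<1$. Iterating over a long fixed window gives the second claim.

\section{Proof of Lemma \ref{lem:design}}\label{app:design}
\emph{1) The set $E$.} Let $G=35g$, let $Q$ be a large prime, and put $P=GQ$ and $B=\lfloor Q^{1/(m+1)}\rfloor$. The moduli $5,7,g,Q$ are pairwise coprime. Choose $E=\{e_1,\dots,e_m\}$ as follows:
\begin{itemize}
\item $e_i\equiv B^i\pmod Q$, and the image of $E$ modulo $g$ is $\Lambda$;
\item modulo $5$, $e_m\equiv1$ and the other $e_i$ vanish;
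\item modulo $7$, $e_1\equiv1$ and the other $e_i$ vanish.
\end{itemize}
A fixed nonzero integer vector cannot satisfy $k_0+\sum_ik_ie_i\equiv0\pmod Q$ for large $Q$. In particular, item 1 holds.

Draw $\varrho$ uniformly among the invertible residues modulo $P$ with $\varrho\equiv1\pmod G$, and put $\xi(t)=\varrho t/P\in\mathbb R/\mathbb Z$. By Weyl's criterion, $(\xi(1),\xi(e_1),\dots,\xi(e_m))$ becomes uniform on the torus as $Q\to\infty$.

\emph{2) The groups $1,\dots,m$.} Fix a small $\delta>0$, depending only on $J$. For $a\in\{1,\dots,m\}$, let $b=a+1$ cyclically. Condition $\varrho$ on the event that
\begin{align*}
\xi(1)&=\tfrac12+\eta, & \eta&\in(\delta,2\delta),\\
\xi(e_b)-\xi(e_a)&=\tfrac12+\eta-\zeta, & \zeta&\in(0,\delta^2),\\
\xi(e_i)-\xi(e_a)&=-2\eta+V_i, & V_i&\in(0,2\eta-\delta^2)\quad(i\ne a,b).
\end{align*}
This event has positive limiting probability. In the limit, $\xi(e_a)$ is uniform and independent of $(\eta,\zeta,V)$, the density of $\eta$ is $O(1/\delta)$, and given $\eta$ the variables $\zeta$ and $V_i$ are independent and uniform.

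Take the step $s=\varrho^{-1}$ and use the coordinate $\xi(t)-\xi(e_a)$. The map $f_s$ advances this coordinate by $1/P$, except that a point arriving at $e_i+1$ is sent to $e_i$. The points $e_b+1$ and $e_a+1$ have coordinates $2\eta-\zeta$ and $\frac12+\eta$. Hence the residues with coordinates in
\[
[0,2\eta-\zeta)\ \cup\ [\tfrac12+\eta-\zeta,\tfrac12+\eta)
\]
form a cycle $\mathcal C$ of $f_s$. The other points $e_i+1$ lie before the second arc. They are sent into $(-2\eta,0)$, from where the orbit runs into $\mathcal C$. Every orbit arrives at some $e_i+1$, so $\mathcal C$ is the only cycle. As $q\to0$, the load can therefore be normalized to converge to $\ind_{\mathcal C}$.

The sets $\mathcal C$ and $\mathcal C-1$ are disjoint, and their union has coordinates
\[
I=[-\zeta,2\eta-\zeta)\cup[\tfrac12-\eta,\tfrac12+\eta).
\]
Let $\Sigma_a(t)$ be the conditional probability that $\xi(t)-\xi(e_a)\in I$. Group $a$ consists of all these steps, weighted by their conditional probabilities. In the limit $q\to0$, its signature is
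\[
\Phi_a(t)=\beta_a-\Sigma_a(t+1),\qquad 0<\beta_a\le8\delta+2/P .
\]
No $e_i+1$ or $e_i+3$ lies in $\mathcal C$, while $e_i+2\in\mathcal C$ exactly when $i\ne a,b$. Thus
\begin{equation}\label{eq:peak}
\Sigma_a(e_i+1)=\Sigma_a(e_i+2)=\ind\{i\ne a,b\}.
\end{equation}

\emph{3) There is no other peak.} We claim that, for large $Q$,
\begin{equation}\label{eq:sieve}
\sum_a\Sigma_a(t)\le m-3\qquad\text{for all }t\notin(E+1)\cup(E+2).
\end{equation}
Otherwise, take a sequence of counterexamples $t=t(Q)$. Pass to a subsequence along which each relation
\[
rt\equiv k_0+\sum_{i\ge1}k_ie_i\pmod Q
\]
with fixed integer coefficients either eventually holds or eventually fails. By step 1, the relations that hold form a group that is trivial or has one generator, with $r\ge1$. Apply Weyl's criterion again. In the limit, given $\xi(1)$ and the $\xi(e_i)$, the point $\xi(t)$ is uniform on the circle if the group is trivial. Otherwise it is uniform on the $r$ solutions of
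\[
r\xi(t)=k_0\xi(1)+\sum_ik_i\xi(e_i)+j/G,
\]
where the integer $j$ is constant along a further subsequence. We show that the closure of $I$ has limiting probability at most $\frac78+O(\delta)$ for all but four values of $a$. Since $m\ge71$, this contradicts the choice of $t$ when $\delta$ is small.

(i) If the group is trivial or $r\ge3$, the two short arcs have probability at most $\frac23+O(\delta)$.

(ii) If $r\le2$ and $\sum_{i\ge1}k_i\ne r$, then $r(\xi(t)-\xi(e_a))$ contains a nonzero multiple of the independent uniform variable $\xi(e_a)$. The probability is $O(\delta)$.

(iii) Let $r\le2$, $\sum_{i\ge1}k_i=r$ and $\sum_{i\ge1}|k_i|\ge2$. Select one index with $|k_i|\ge2$ or, failing that, two indices with $|k_i|=1$. For all but four values of $a$, they differ from $a$ and $b$. Condition on all variables except the selected $V_i$. These contribute a term $X$ of the form $k_iV_i$ or $\pm V_i\pm V_{i'}$. It falls in any given arc of length $2\eta+2\zeta$ with probability at most $\frac34+O(\delta)$.

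If $r=1$, the same bound holds for $I$. Indeed, $X$ can reach both arcs only if $|k_i|$ is of order at least $1/\delta$, and then each arc has probability $O(\delta)$. If $r=2$, the two antipodal solutions both lie in $I$ only if their double lies in $[-2\zeta,2\eta]$. The probability is then at most $\frac12+\frac12\cdot\frac34+O(\delta)$.

(iv) In the remaining case, $t=e_i+k_0+jQ$. Let $a,b\ne i$. Up to an event of probability $O(\delta)$, membership in $I$ means that
\[
V_i+\iota\eta+\iota/2+j/G\in[0,2\eta]\quad\text{for }\iota=k_0-2\text{ or }\iota=k_0-1 .
\]
If $|k_0|\delta>1/(20G)$, the randomness of $\eta$ makes this probability $O(\delta)$. Otherwise $\iota/2+j/G$ must be an integer, which holds for at most one of the two values of $\iota$. If that value is $0$, then $t\in\{e_i+1,e_i+2\}$, which is excluded. If it is not, the shift $\iota\eta$ leaves a probability at most $\frac12+O(\delta)$.

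This proves (\ref{eq:sieve}). We now fix $Q$.

\emph{4) Separating $e$ from $e+1$.} Take the step $h\in\{5,7\}$ and a small $q$. Let $u$ be the stationary law, and let $\varpi_j$ be its mass on the residues congruent to $j$ modulo $h$. A failure increases $j$ by one. A success preserves $j$ or, when $j\in\{1,2\}$, may lower it by one. The values $1$ and $2$ are left within $P$ moves, so $\varpi_2\le Cq\varpi_1$ and $\varpi_1\le C(q\varpi_0+\varpi_2)$. The values $j\ge3$ are entered and left only by failures, so $\varpi_j=\varpi_2=O(q^2)$.

It follows that $u$ tends to the uniform law on the multiples of $h$, and that $u(e+3)=O(q^2)$ for $e\in E$. No success leads to $e+1$, so $u(e+1)=qu(e)$. Every $e\in E$ is a multiple of $5$ or of $7$. Since (\ref{eq:sig}) gives $\Phi(e+1)-\Phi(e)=u(e+1)-u(e+3)$, we can fix $q$ so that the sum $\Psi$ of these two signatures satisfies $\Psi(e+1)>\Psi(e)$ for all $e\in E$.

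\emph{5) A constant signature.} Take any step and let $p\to0$. Then $u=\av u(1+O(p))$ and $\av v=p\av u(m/P)(1+O(p))$. With $\av u=P/(m\sqrt p)$, the signature tends to the constant $1$.

\emph{6) The weights.} First use the limiting signatures of steps 2 and 5, with the constant $\Phi_0=m-2-\sum_a\beta_a>0$. By (\ref{eq:peak}) and (\ref{eq:sieve}), the total signature vanishes on $E\cup(E+1)$ and is at least $1$ elsewhere.

Suppose that $\sum_{a\ge1}\omega_a\Phi_a$ vanishes on $E$. By (\ref{eq:peak}), $\omega_{i-1}+\omega_i$ does not depend on $i$. As $m$ is odd, $\omega$ is constant, and then $\omega=0$. So the matrix in item 3 is invertible.

Now add $\nu\Psi$ to $\Phi_0$, for a small $\nu>0$. Rescale the other groups by factors $1+O(\nu)$ to restore the value $0$ on $E$. Every signature other than $\Psi$ takes equal values at $e$ and $e+1$. So the total becomes positive on $E+1$, and it stays positive at the other residues outside $E$. Finally, replace the limits in steps 2 and 5 by sufficiently small positive $q$ and $p$, and rescale the groups $1,\dots,m$ once more.

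\section{Proofs of Lemmas \ref{lem:stab} and \ref{lem:slow}}\label{app:markov}
We use two standard facts on a finite Markov chain with transition matrix $\Pi$.

(a) Suppose that the chain is irreducible and that all its positive stationary flows $\pi(x)\Pi(x,x')$ are at least $f$. Then all expected hitting times are at most $f^{-2}$. Indeed, there are at most $1/f$ states. By Wald's identity applied to the returns to $x$, the expected time from $x$ to a neighbor $x'$ is at most $1/(\pi(x)\Pi(x,x'))$.

(b) Suppose that a set $Y$ is hit from every state in expected time at most $H$. For $z\in Y$, let $\nu_z$ count the expected visits to each state, starting at $z$ and stopping just before the return to $Y$. Then every vector $\chi$ satisfies
\[
\Big\|\chi-\sum_{z\in Y}\chi(z)\nu_z\Big\|\le H\|\chi\Pi-\chi\|.
\]
Indeed, the difference vanishes on $Y$. Off $Y$ it equals $(\chi-\chi\Pi)(I-\Pi')^{-1}$, where $\Pi'$ is the matrix of the chain killed on $Y$.

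\subsection{Proof of Lemma \ref{lem:stab}}
Put $r(t)=\cH_{k(t)}d(t)$ and $X(t)=\sum_{t'\le t}d(t')$. Then
\[
X(t)=q_{k(t)}X(t-1)+p_{k(t)}X(t-l_{k(t)})+r(t).
\]
Thus $X(t)$ is the expected sum of $r$ over the sites visited by a backward walk from $t$ with these steps and probabilities.

At the sites $t-1,t-1-P,t-1-2P,\dots$, record the distance down to the next visited site. The records form a Markov chain, in which the state $0$ has a loop and is reachable from every state. Steps have length $O(n)$, and unit steps have probability at least $c$. So in stationarity every site is visited with probability at least $c/n$, and all positive stationary flows of the records are at least $c/n$.

The walks from $t$ and from $t-1$ both start in the recurrent class. Run them independently. The pair of records is an irreducible chain with flows at least $c/n^2$. By (a), both records equal $0$ after $O(n^4)$ periods in expectation, and from then on we merge the walks. Hence $|X(t)-X(t-1)|\le Cn^4\rho$. The last claim of the lemma is the case where $k(t)$ is constant.

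\subsection{Proof of Lemma \ref{lem:slow}}
For a type of Lemma \ref{lem:design}, $p$ stays away from $0$ and $1$. Its periodic load is therefore comparable at all residues. All entries of $\bar x$ are then at least $c/n$, and all positive entries of $\Pi$ are at least $c$. Apply (a), then (b) with a single state, and use (\ref{eq:chi}).

Consider the slow type, for which $q$ is of order $1/n$. Call the residue modulo $g$ of a transmission slot its \emph{lane}. A failure raises the lane by one. If $j-1\in\Lambda$, at most $P/g$ consecutive successes move a user from lane $j$ to lane $j-1$. Otherwise successes preserve the lane. So, under successes,
\begin{itemize}
\item the lanes $0,\dots,J$ lead to lane $0$, and lane $J+1$ is preserved;
\item the lanes $J+2,\dots,2J+1$ lead to lane $J+2$;
\item the lanes $2J+2$ and $2J+3$ lead to lane $2J+2$.
\end{itemize}
Since $\gcd(l,P)=g$, a user who always succeeds in lane $0$ runs cyclically, under $\Pi$, through all ages $a\equiv0\pmod g$. In lane $J+2$ it runs through all ages $a\equiv-J-2$. Pick states $z_1$ and $z_2$, below $l$, on these two cycles, and let $Y=\{z_1,z_2\}$. From any state, $Y$ can be reached with $O(1)$ transmissions, of which at most two fail. Hence it is reached after $O(n^2)$ transmissions in expectation, and $H=O(n^3)$.

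Let $\epsilon_i$ be the probability that an excursion from $z_i$ ends at the other state of $Y$. While the user is in the lanes that lead to its own cycle, any run of $C$ successes ends the excursion. Leaving these lanes takes at least $J+1$ failures from $z_1$, and at least $J$ from $z_2$. From $z_2$, $J$ consecutive failures suffice, and the excursion then ends at $z_1$ with probability $1-O(q)$. Thus $\epsilon_1=O(n^{-J-1})$, and $\epsilon_2$ is of order $n^{-J}$.

An excursion contains a failure with probability $O(q)$. By the bounds just given, it then contains $O(1)$ transmissions in expectation. No state is visited twice between two transmissions. So $\nu_{z_i}$ equals the indicator of its cycle up to $O(q)$ in each entry. Let $\pi_i=\nu_{z_i}/\|\nu_{z_i}\|$. These vectors have the stated entries, and $\|\pi_i\Pi-\pi_i\|\le2\epsilon_i$. By (b), $\bar x$ is a mixture of them. Since $\bar x(z_1)\epsilon_1=\bar x(z_2)\epsilon_2$, the weight of $\pi_2$ in it is $O(1/n)$.

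Let $h(x)$ be the probability of hitting $z_1$ before $z_2$ from $x$. Then
\[
\Pi h-h=\epsilon_2\ind_{z_2}-\epsilon_1\ind_{z_1},\qquad\pi_1h=1-o(1),\qquad\pi_2h=o(1).
\]
Define $\psi_j$ by $(\chi_j-\bar x)h=\psi_j(\pi_2-\pi_1)h$. By (b) and (\ref{eq:chi}),
\[
\chi_j=\bar x+\psi_j(\pi_2-\pi_1)+\err .
\]
Insert this in the identity $(\chi_{j+1}-\chi_j)h=(\chi_j-\bar x)(\Pi h-h)$. We get
\[
\psi_{j+1}=\psi_j-\epsilon\big(\psi_j+\err\big),\qquad
\epsilon=\frac{\epsilon_1\pi_1(z_1)+\epsilon_2\pi_2(z_2)}{(\pi_1-\pi_2)h},
\]
and $\epsilon$ is of order $n^{-J-1}$. Hence $\psi_j=(1-\epsilon)^j\psi_0+\err$.

Finally, $\chi_0=\sigma x^*+(1-\sigma)\chi_0\Pi$ gives $\chi_0h\le x^*h+\epsilon_2/\sigma$. The law $x^*$ puts mass $1/g+o(1)$ on the cycle of $z_2$, so $\chi_0h\le1-1/g+o(1)$. As $\bar xh=1-o(1)$, the number $\psi=\psi_0$ lies in $[1/(2g),2]$.

\section{Proof of Proposition \ref{prop:grow}}\label{app:grow}
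\emph{1) The effect of one type.} Let a type of mass $O(n)$ start a period with an age distribution $x$ such that $\|x\Pi-x\|\le C\sigma$. Let $u$ and $v$ be its load and early mass during that period, extended periodically, and put $\tilde u=u-\av u$. Averaging (\ref{eq:cons}) gives $(1+p(l-1))(\av u-u^*)=\av v+\err$. Since $l_A\equiv-2\pmod P$, it follows that
\begin{equation}\label{eq:effect}
\cH_A(u-u^*)(t)=q_A\tilde u(t)-p_A\tilde u(t+1)-p_A\tilde u(t+2)+\frac{1+p_A(l_A-1)}{1+p(l-1)}\av v+\err .
\end{equation}
The fraction equals $\sqrt{p_A/p}+o(1)$. For a type of Lemma \ref{lem:design} in its periodic regime, (\ref{eq:effect}) therefore tends to its signature as $\lambda\to\infty$ and then $q_0\to0$.

For the slow type, Lemma \ref{lem:slow} shows that $\pi_1$ and $\pi_2$ give $v=o(1)$ and the loads $\kappa g\ind\{t\equiv0\}+o(1)$ and $\kappa g\ind\{t\equiv J+2\}+o(1)$, with congruences modulo $g$. For them, (\ref{eq:effect}) is $O(\kappa)+o(1)$.

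\emph{2) The growth phase.} By construction, $D(t-P)=(1-\sigma)D(t)$ for $t<P$. Together with (\ref{eq:chi}), this gives $|D(t+P)-D(t)|\le\poly\,\sigma$ for all $t$. Let $\bar D$ be the value of $D$ in the periodic regime. Let $D_1$ be $\psi$ times the load of $\pi_2$ minus $\psi$ times the load of $\pi_1$. For $t\ge0$ and $j=\lfloor t/P\rfloor$, Lemma \ref{lem:slow} gives
\begin{equation}\label{eq:HD}
\cH_AD(t)=\cH_A\bar D(t)+(1-\epsilon)^j\cH_AD_1(t)+\err .
\end{equation}
Take $q_0,\kappa$ small and $\lambda$ large. By step 1, on $0\le t<P$, each group contributes to $\cH_AD$ a function close to $\Phi_a$, and the slow type contributes a function close to $0$. By items 2 and 3 of Lemma \ref{lem:design}, we can rescale the groups $1,\dots,m$ by factors close to $1$ so that, on this period,
\begin{equation}\label{eq:tuned}
\cH_AD=0\ \text{exactly on }E,\qquad\cH_AD\ge c_0\ \text{off }E .
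\end{equation}
The constant $c_0>0$ does not depend on $\kappa$ or $q_0$. By the scaling relation for $D$, the choice $d_Z=0$ solves (\ref{eq:sys}) for all $t<P$, with $v=0$ and $y\ge0$.

\emph{3) The cycle.} On $P$-periodic sequences, $\cH_A\cH_Z^{-1}$ multiplies the mode $t\mapsto z^{-t}$, where $z^P=1$ and $z\ne1$, by
\[
\frac{1-q_Az-p_Az^{-2}}{1-q_Zz-p_Zz^{-1}}=1+z^{-1}+O(q_0)+o(1).
\]
It multiplies constants by $1+o(1)$. So it is close to the map $v\mapsto v(\cdot)+v(\cdot+1)-\av v$. Restrict both its input and its output to $E$. As $E\cap(E+1)=\emptyset$, the resulting matrix is close to $I-\frac1P\ind\ind^{\top}$. The inverse of the latter, $I+\frac1{P-m}\ind\ind^\top$, has positive entries.

Define $\bar v$, supported on $E$, by requiring that $\bar y=\cH_A(\bar D+\cH_Z^{-1}\bar v)$ vanish on $E$. By (\ref{eq:HD}), (\ref{eq:tuned}) and step 1, for $e\in E$,
\[
-\cH_A\bar D(e)=\cH_AD_1(e)+\err=\kappa g\psi\big(\ind\{e\equiv-2\bmod g\}+O(q_0)\big)+o(1).
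\]
Here we used that $-1$, $J$ and $J+1$ are not in $\Lambda$. As $-2\equiv2J+2\in\Lambda$, we obtain $c\kappa\le\bar v\le C\kappa$ on all of $E$, once $q_0$ is small and $\lambda$ is large. Off $E$ we have $\bar y\ge c_0-O(\kappa)-o(1)\ge c_0/2$, once $\kappa$ is small. We fix $\kappa$ and $q_0$ accordingly. This proves item 1.

\emph{4) Reaching the cycle.} For $t\ge P$, (\ref{eq:sys}) determines $d_Z$ recursively: $\cH_Ad_Z=-\cH_AD$ on $E$, and $\cH_Zd_Z=0$ off $E$. Put $\phi(t)=1-(1-\epsilon)^{\lfloor t/P\rfloor}$ for $t\ge0$, and $\phi(t)=0$ for $t<0$. This function changes by at most $\epsilon\le\sigma$ per period. By (\ref{eq:HD}) and step 3, the sequence $\phi\cdot\cH_Z^{-1}\bar v$ solves the same equations as $d_Z$ up to $\err$. Lemma \ref{lem:stab} yields
\[
d_Z=\phi\cdot\cH_Z^{-1}\bar v+\err .
\]
Consequently, for $t\ge0$,
\[
v=\phi\,\bar v+\err,\qquad y=(1-\phi)\,\cH_A(\bar D+D_1)+\phi\,\bar y+\err .
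\]
So $y>0$ off $E$. Moreover $v^-\le\poly\,\sigma$, and $v^-$ vanishes once $\phi$ exceeds a term $\poly\,\sigma$. This takes at most $\poly$ slots, because $\sigma/\epsilon=O(n^2)$. Item 2 follows. Item 3 follows from these estimates and Lemma \ref{lem:slow}, since $(1-\epsilon)^{n/\epsilon}\le e^{-n}$ and the states of $A$ and $Z$ are determined by their last $O(n)$ loads.

\section{Proofs of Lemmas \ref{lem:exit} and \ref{lem:entry}}\label{app:ld}
\subsection{Proof of Lemma \ref{lem:exit}}
Number the current slot $0$. Using the same channel outcomes as in the network, let a copy of each host user follow its nominal threshold, and let a copy of each block user follow the periodic rule. These copies are independent Markov chains.

Transition matrices are nonexpansive in $\ell^1$. The limiting chains are uniformly ergodic, so errors $o(1)$ in the success probabilities have an effect $o(1)$ uniformly in time. We take $R$ so large that the omitted layers have mass at most $\rho$ before scaling. The expected load of the copies then stays within $O(w\rho)$ of its value on the cycle, at all times.

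By Hoeffding's inequality, in a given slot this load differs from its mean by more than $w\rho$ with probability at most $2e^{-2w^2\rho^2N}$. Conditionally on the past, the same bound holds for the successful masses of $A$ and of $Z$. So, with probability at least $1/2$, none of these deviations occurs during $e^{w^2\rho^2N}$ slots.

On this event, we show by induction that the host and block users act as their copies, that $A$ is nominal in the slots of $E$, and that $Z$ is nominal in the other slots. Assume this before slot $t$, and tentatively allocate the channels in the same way in slot $t$. Let $d$ be the difference between the load of $Z$ and its value on the cycle, with $d=0$ in negative slots. The corresponding difference for $A$ is $-d+O(w\rho)$. The counting that gave (\ref{eq:cons}) shows that, up to slot $t$,
\[
\cH_Ad=O(\poly\,w\rho)\ \text{on }E,\qquad\cH_Zd=O(\poly\,w\rho)\ \text{off }E .
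\]
These errors account for the initial state, the noise and the outliers. By Lemma \ref{lem:stab}, the values of $y$ and $v$, and the masses of $A$ and $Z$ at critical age, are within $\poly\,w\rho$ of their values on the cycle.

Choose $\rho=1/\poly$ so that this is less than half of the margins of the scaled cycle. Then the tentative allocation cuts the list (\ref{eq:order}) strictly inside $Z$ if $t\in E$, and strictly inside $A$ otherwise. It is therefore the allocation of Whittle's policy, the outliers displacing only $o(N)$ users of the class that is cut. This completes the induction. In each slot $y$ or $v$ is at least $cw$, as required.

\subsection{Proof of Lemma \ref{lem:entry}}
\emph{1) A feasible path.} We first work in the units of Section IV. Start from the nominal state and take $(y,v)$ from item 2 of Proposition \ref{prop:grow}. For $t\ge-RP$, leave a mass $y(t)$ of $A$ idle at critical age, schedule a mass $\max(v(t),0)$ of $Z$ early, and let each layer $r\le R$ follow the periodic rule from slot $-rP$ on. These actions respect the order (\ref{eq:order}). Off $E$, only a part of $A$ is scheduled at critical age. On $E$, all of $A$ is, followed by an initial segment of the layers and, once all layers are included, by a part of $Z$.

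Let $-\Gamma(t)$ be the resulting total deviation in the load of the added classes. It vanishes for $t<-RP$. It would vanish for all $t$, except that we omitted the layers beyond $R$, the values of $y$ before slot $-RP$, and the negative part of $v$. By Lemma \ref{lem:stab}, the first two omissions contribute at most $\poly\,(1-\sigma)^R$ per slot. The third contributes a sequence that vanishes for $t<P$ and has $\ell^1$ norm at most $\poly\,\sigma$. Hence, for large $R$,
\begin{equation}\label{eq:l1}
\sum_{t<P}|\Gamma(t)|\le\poly\,R(1-\sigma)^R,\qquad\sum_{t\le T}|\Gamma(t)|\le\poly\,\sigma .
\end{equation}

\emph{2) Compensation by the host.} The host must supply the load deviation $w\Gamma$ while acting nominally. We obtain it from atypical channel outcomes in the classes counted in (\ref{eq:host}). Let $\vartheta_k$ be the share of class $k$ among them, so that $\vartheta_k\le\poly\,\gamma_k$. These classes satisfy $2\le l_k\le\lambda+1$ and $p_kq_k\ge1/\poly$. Starting from zero, define
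\[
\beta_k(t)=\beta_k(t-l_k+1)-\vartheta_kw\Gamma(t),\qquad s_k(t)=\beta_k(t+1)-\beta_k(t).
\]
If the successful mass of class $k$ in each slot $t$ is $p_ku_k^*+s_k(t)$, then its load is
\[
u_k^*-\sum_{a=1}^{l_k-1}s_k(t-a)=u_k^*+\vartheta_kw\Gamma(t),
\]
as required. This happens in the fluid model if $p_k$ is replaced by
\[
p_k'(t)=\frac{p_ku_k^*+s_k(t)}{u_k^*+\vartheta_kw\Gamma(t)},\qquad\text{for which}\quad|p_k'(t)-p_k|\le\poly\,w\sum_{t'\le t+1}|\Gamma(t')| .
\]
For small $w$ these are probabilities. We have thus built a fluid trajectory of the priority order (\ref{eq:order}), with total load $\alpha$, that starts at $z^*$ in slot $-RP-1$. By Proposition \ref{prop:grow} and (\ref{eq:l1}), its state in slot $T$ is within $\poly\,w\sigma\le w\rho/2$ of the state of the cycle. Put $T_1=T+RP+1$.

\emph{3) Change of measure.} Let $\mathbb P'$ be the law of the network during these $T_1$ slots when the success probabilities in these host classes are shifted by $p_k'(t)-p_k$. The fluid dynamics are continuous near the trajectory, and $T_1$ does not depend on $N$. By the law of large numbers, if $\Omega$ is small enough, the event $\mathcal E$ of ending within $w\rho$ of the cycle satisfies $\mathbb P'(\mathcal E)\ge3/4$, from every state of $\Omega$.

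One transmission contributes at most $\poly\,(p_k'(t)-p_k)^2$ to the relative entropy $\mathcal K$ of $\mathbb P'$ with respect to the true law $\mathbb P$. Since $T\le\poly/\sigma$, (\ref{eq:l1}) gives, for large $R$,
\[
\mathcal K\le Nw^2\,\poly\,\big(R^3(1-\sigma)^{2R}+T\sigma^2\big)\le Nw^2\,\poly\,\sigma .
\]
As $1/\rho\le\poly$, our choice of $J$ makes this at most $Nw^2\rho^2/4$ for all large $\lambda$. The data processing inequality gives $\mathbb P'(\mathcal E)\log(1/\mathbb P(\mathcal E))\le\mathcal K+\log2$. Therefore $\mathbb P(\mathcal E)\ge e^{-w^2\rho^2N/2}$ for large $N$.
\end{document}
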